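# How Many Environments Identify a Utility in Markov Decision Processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

The utility of a risk-sensitive expert is only partially identifiable from its behavior in one Markov Decision Process. Lazzati and Metelli showed that it becomes identifiable when all optimal policies are observed in a continuum of environments. This leaves open $(i)$ whether finitely many environments suffice for approximate identification, and $(ii)$ how many are needed.

For $L$-Lipschitz utilities and horizon $H$, we show that $(i)$ has a threshold: the answer is yes if $L<H$ and no if $L>H$. For $(ii)$, we prove that $N$ environments with $S$ states and $A$ actions, demonstrated with total suboptimality $\Delta$, leave an ambiguity of order at least
$$\sqrt{\frac{\Delta}{N}}+\frac{1}{N\min\{S^{H-2},\,A^kS^{k-1}\}},\qquad k=\lfloor H/L\rfloor .$$
We construct environments that attain this rate with four more states and one more action. Both bounds hold up to logarithms and powers of $H$, for $H/L$ bounded away from the integers. Finally, one environment always leaves a constant ambiguity, whereas for fixed $L$ two environments of constant size reduce it to $e^{-\Theta(H/L)}$.

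## 1. Introduction

A model of an agent's attitude to risk is useful when it predicts choices that have not been observed. Lazzati and Metelli (2025) represent this attitude by a utility $U^E$ of the return, and call *Utility Learning* (UL) the problem of inferring $U^E$ from demonstrations in Markov Decision Processes (MDPs) with known rewards. A distinctive feature of their model is that the expert is *non-Markovian*: its action depends on the reward collected so far.

In one MDP, very different utilities can explain the same policy. The remedy they propose is to use several environments. In the last proposition of their Section 4, they prove that $U^E$ is determined by *all* its deterministic optimal policies under *all* dynamics and rewards. Their algorithms CATY-UL and TRACTOR-UL, however, use finitely many environments and one policy in each. They only certify that a utility makes these policies nearly optimal, and it is not known how close such a utility must be to $U^E$.

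**Contributions.** We determine how far the identifiability result can be improved. Specifically:

- We prove lower bounds on the diameter of the feasible set that hold for every choice of environments. The main obstruction is one of timing: some features of an $L$-Lipschitz utility affect only the first $\lfloor H/L\rfloor$ decisions. If $L>H$, no finite family of environments identifies all experts (Section 3).
- We construct environments that match the lower bounds, including for suboptimal demonstrations (Section 4.2).
- We show that two environments give accuracy exponential in the horizon, and we find the exact exponent for large state spaces (Section 4.3).

All proofs are in Appendices A and B.

## 2. Preliminaries

**Notation.** We write $\mathrm{id}$ for the identity function. For a function $U$ and an interval $I=[x,y]$, we set $U(I):=U(y)-U(x)$. A *kink* of a piecewise linear function is an interior point where its slope changes.

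**Markov Decision Processes (MDPs).** An MDP, or *environment*, has finite state and action spaces, a horizon $H\ge2$, a fixed initial state, transitions $p_h(\cdot|s,a)$, and deterministic rewards $r_h(s,a)\in[0,1]$. Since $p$ and $r$ depend on the stage $h$, states can be reused across stages. Policies are deterministic and may depend on the whole history. For a function $U$ on $[0,H]$, let
$$J^\pi(U):=\mathbb E^\pi\Big[U\Big(\sum_{h=1}^Hr_h(s_h,a_h)\Big)\Big],\qquad J^*(U):=\max_\pi J^\pi(U).$$
We denote by $V_h(s,y)$ and $Q_h(s,y,a)$ the optimal values at stage $h$ when the reward collected so far is $y$ (Bäuerle and Rieder, 2014).

**Utilities and feasible sets.** Fix $L\ge2$. The class $\mathfrak U_L$ consists of the strictly increasing $L$-Lipschitz functions $U$ on $[0,H]$ with $U(0)=0$ and $U(H)=H$. A *design* $\mathcal E$ is a finite list of environments with horizon $H$. Given a policy $\pi^i$ in each, the relaxed feasible set of Lazzati and Metelli, restricted to $\mathfrak U_L$, is
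$$\mathcal U_\Delta:=\Big\{U\in\mathfrak U_L\;\Big|\;\sum_i\big(J_i^*(U)-J_i^{\pi^i}(U)\big)\le\Delta\Big\}.$$

**Definition 2.1 (Ambiguity).** The ambiguity $\rho_\Delta(\mathcal E)$ is the supremum of the $\|\cdot\|_\infty$-diameter of $\mathcal U_\Delta$ over all $U^E\in\mathfrak U_L$ and all policies optimal for $U^E$. We let $\rho_\Delta(N,S,A)$ be its infimum over designs with at most $N$ environments, each with at most $S$ states and $A$ actions.

A learner that knows the environments and the policies exactly has minimax error between $\rho_0(\mathcal E)/2$ and $\rho_0(\mathcal E)$. Lower bounds on $\rho_0$ therefore hold for any number of trajectories.

**Miscellaneous.** We set $D_0:=1$ and $D_k:=A^kS^{k-1}$ for $k\ge1$. When $Lk<H$, we write $\kappa:=H/(H-Lk)$.

## 3. Limits to Identifiability

In this section $S,A\ge2$. Because rewards are bounded, the later a decision is taken, the narrower the range of returns it can put at stake.

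**Example 3.1.** Let $H=2$. Let $U_\theta$ rise linearly from $0$ to $\theta$ on $[0,\frac12]$, stay flat on $[\frac12,\frac32]$, and rise linearly to $2$ on $[\frac32,2]$. After the first action, the return is confined to an interval of length one, which cannot reach into both ramps. The expert never weighs one ramp against the other, so its behavior does not depend on $\theta\in(0,2)$.

The example survives a strictly increasing perturbation, and it extends to every horizon.

**Theorem 3.2.** *Let $k\in\{0,\dots,H-1\}$ satisfy $L(k+1)>H$. Then*
$$\rho_0(N,S,A)\ge\frac{\min\{H,\;L(k+1)-H\}}{N(D_k-1)+1}.$$
*Moreover, in any design of this size, every smaller distance is exceeded by two utilities in $\mathfrak U_L$ that have the same set of optimal policies in each environment.*

**Corollary 3.3.** *If $L>H$, then $\rho_0(N,S,A)\ge\min\{H,L-H\}$ for all $N,S,A$. The bound persists if the $N$ environments are chosen one at a time by a deterministic rule that sees all optimal policies of the earlier ones.*

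For $L\ge2H$ the ambiguity equals $H$, as if nothing had been observed. Thus the identifiability result of Lazzati and Metelli has no finite version that is uniform over their class of utilities.

The remaining obstructions do not depend on $L$.

**Proposition 3.4.** *The following hold:*

1. $\rho_0(1,S,A)\ge1/8$;
2. $\rho_0(N,S,A)\ge H\big/\big(8NS^{H-2}\min\{S,\log_2A\}\big)$;
3. $\rho_\Delta(N,S,A)\ge\min\big\{H/2,\sqrt{H\Delta/(8N)}\big\}$;
4. *if every $U\in\mathfrak U_L$ has a Markovian optimal policy in each environment of a design $\mathcal E$ of size $(N,S,A)$, then $\rho_0(\mathcal E)\ge1/(4NS\log_2A)$.*

By the last item, any gain that is exponential in $H$ must come from non-Markovian behavior.

## 4. Environments that Attain the Limits

### 4.1 Challenges and Solution

A *standard gamble* (Wakker, 2010) offers a sure return $z_0$ against a lottery on two returns $z_-\le z_0\le z_+$. It compares the ratio
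$$t_z(U):=\frac{U(z_0)-U(z_-)}{U(z_+)-U(z_-)}$$
with one threshold. We call $z=(z_-,z_0,z_+)$ a *probe* and $[z_-,z_+]$ its *window*. Matching Section 3 raises three difficulties.

**Exponentially many thresholds.** A small MDP must locate $t_z(U)$ with exponential precision, although the expert plans ahead. A *quiz* of depth $n$ consists of layers of states $n,n-1,\dots,1$, played in this order, and three absorbing outcomes $o_-,o_0,o_+$. Each action leads at random to the next layer, if there is one, or to an outcome. The states of layer $n$ are the *entrances*. Let $P_\eta$ be the piecewise linear interpolant of $t\mapsto t^2$ on $\eta\mathbb Z$.

**Lemma 4.1.** *Let $S\ge2$ be even and $A,n,R\ge1$. There is a quiz of depth $n$ with $A+1$ actions, $R$ entrances, and at most $S$ states in every other layer, with the following property. If the outcomes are worth $0,t,1$, with $t\in[0,1]$, then the average optimal value of the entrances is*
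$$\frac{P_\eta(t)+c}{Z},\qquad \frac1\eta=(RA+1)(SA)^{n-1},$$
*where $c$ and $Z\in[2,8]$ do not depend on $t$.*

In words, $n$ stages implement a quadratic scoring rule with exponentially many reports. Since $Z\le8$, the incentives do not weaken with the depth, which is what makes the construction robust to suboptimality.

**Exponentially many probes.** We pay a random reward before the quiz starts. The expert takes this reward into account, so one quiz serves exponentially many translates of a probe.

**A shared horizon.** Locating a probe, measuring it, and paying a wide lottery all consume stages. Narrow windows are numerous but need little precision, and these two costs balance at resolution $S^{-(H-2)}$. Windows of length $H-k$ leave $k$ stages for the quiz, and they link the two ends of $[0,H]$ as soon as $Lk<H$.

### 4.2 Many Environments

**Theorem 4.2.** *Let $S\ge2$ be even, $A\ge1$, and let $k\ge1$ be an integer with $Lk<H$. Let $R\ge2$ be a power of two and $\Lambda:=\log_2(2RS^{H-2})$. There is a design $\mathcal E$ with at most $(6\kappa+2H\Lambda)R$ environments, $S+3$ states and $A+1$ actions such that, for all $\Delta\ge0$,*
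$$\rho_\Delta(\mathcal E)\le100(\kappa^3+\Lambda)\left(\sqrt{\frac{H\Delta}{R}}+\frac{H}{R\min\{S^{H-2},D_k\}}\right).$$
*The same bound holds for the diameter of $\mathcal U_\Delta$ under arbitrary demonstrated policies.*

Together with Section 3, this gives our main result.

**Corollary 4.3.** *Let $L<H$, $k:=\lfloor H/L\rfloor$, and $\sigma:=\operatorname{dist}(H/L,\mathbb Z)>0$. Set*
$$E:=\sqrt{\frac\Delta N}+\frac1{N\min\{S^{H-2},\,A^kS^{k-1}\}}.$$
*There is a fixed polynomial $K$ in $H$, $1/\sigma$ and $\log(NSA)$ such that, whenever $S,A\ge2$, $N\ge K$ and $0\le\Delta\le N$,*
$$\rho_\Delta(N,S,A)\ge E/K,\qquad \rho_\Delta(N,S+4,A+1)\le KE.$$

### 4.3 Two Environments

By Proposition 3.4, one environment is never enough. A second one changes the picture.

**Theorem 4.4.** *Let $S\ge2$ be even and $A\ge1$. Let $k\ge2$ and $1\le g\le H/20$ be integers, with $Lk<H$. There is a design $\mathcal E$ with two environments, at most $10(\kappa+H^2/g^2)(S+3)$ states and $A+1$ actions such that*
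$$\rho_0(\mathcal E)\le17\kappa^2H^3\Big((SA)^{-(k-1)}+S^{-(H-2-3g)}\Big).$$

**Corollary 4.5.** *There is a universal constant $C$ such that $\rho_0(2,C,2)\le CH^3\,2^{-H/(2L)}$ whenever $H\ge\max\{20,4L\}$. Moreover, for fixed $L$, as $H,S\to\infty$ and uniformly in $A\ge2$,*
$$\log\frac1{\rho_0(2,S,A)}=(1+o(1))\min\Big\{H\log S,\;\frac HL\log(SA)\Big\}.$$

### 4.4 Applications

**Transfer.** For $L\le H/2$, the sup norm is equivalent to the cost of acting on the wrong utility in a new environment. Our upper and lower bounds are therefore also bounds on transfer.

**Proposition 4.6.** *Let $L\le H/2$ and $U,U'\in\mathfrak U_L$. The supremum of $J^*(U)-J^{\pi}(U)$ over all environments with horizon $H$ and all $\pi$ optimal for $U'$ lies between $\|U-U'\|_\infty/256$ and $2\|U-U'\|_\infty$.*

**Finite data.** Given $\Delta\in(0,1)$ and polynomially many samples, TRACTOR-UL returns with high probability a non-decreasing $L$-Lipschitz utility under which the expert's total suboptimality is at most $\Delta$ (Lazzati and Metelli, 2025, Section 5.4). Mixing this output with a vanishing multiple of $\mathrm{id}$ shows that Theorem 4.2 applies to it. On our design, the algorithm therefore estimates $U^E$ itself.

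## 5. Related Work

The closest result is the qualitative proposition of Lazzati and Metelli (2025). Its proof chains standard gambles, because no policy can yield both return $0$ and return $H$. Theorem 3.2 turns this restriction into a lower bound, and our upper bounds make the chaining quantitative.

For *reward* learning, identification from several environments is studied by Amin and Singh (2016) and Cao et al. (2021). In the latter, two suitable environments suffice for an entropy-regularized expert. Villin et al. (2026) select dynamics using the curvature of the optimal value, which also underlies our Lemma B.1. The experts in these works are Markovian.

For *risk attitudes*, Cheng et al. (2023) obtain finite identifiability and a square-root rate for spectral risk measures from static binary questions. Chambers et al. (2023) give conditions for utilities recovered from finite experiments to converge, and Echenique and Prasad (2020) study elicitation from strategic subjects. In none of these does the time of a decision limit its stakes.

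Our constructions borrow several ideas. Elicitation through random prices and scoring rules is due to Brier (1950), Becker et al. (1964) and Savage (1971). Approximating a quadratic by repeated folding appears in Ben-Tal and Nemirovski (2001) and Yarotsky (2017), and counting linear pieces is familiar from Telgarsky (2016). Lemma 4.1 carries out the folding with only the averages and maxima available in an MDP, at a constant loss of scale.

## 6. Conclusion

We characterized how accurately finitely many environments can identify a utility. Several gaps remain. The polynomial factors are not optimized, and for small $S,A$ the extra states and action change the base of the exponential. When $H/L$ is an integer, the two bounds use consecutive values of $k$, and the case $L=H$ is not settled. Our hard utilities are not concave, so the rates for risk-averse experts may be better.

## References

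- Amin, K., Singh, S. (2016). Towards resolving unidentifiability in inverse reinforcement learning. arXiv preprint.
- Bäuerle, N., Rieder, U. (2014). More risk-sensitive Markov decision processes. *Math. Oper. Res.*
- Becker, G., DeGroot, M., Marschak, J. (1964). Measuring utility by a single-response sequential method. *Behavioral Science.*
- Ben-Tal, A., Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.*
- Brier, G. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review.*
- Cao, H., Cohen, S., Szpruch, Ł. (2021). Identifiability in inverse reinforcement learning. *NeurIPS.*
- Chambers, C., Echenique, F., Lambert, N. (2023). Recovering utility. arXiv:2301.11492.
- Cheng, Z., Coache, A., Jaimungal, S. (2023). Eliciting risk aversion with inverse reinforcement learning via interactive questioning. arXiv:2308.08427.
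- Echenique, F., Prasad, S. (2020). Incentive compatible active learning. arXiv:1911.05171.
- Lazzati, F., Metelli, A. M. (2025). Learning utilities from demonstrations in Markov decision processes. *ICML.* arXiv:2409.17355.
- Savage, L. (1971). Elicitation of personal probabilities and expectations. *JASA.*
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT.*
- Villin, V., Freihaut, T., Schlaginhaufen, A., Dimitrakakis, C., Kamgarpour, M., Ramponi, G. (2026). Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296.
- Wakker, P. (2010). *Prospect Theory: For Risk and Ambiguity.* Cambridge University Press.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks.*

## A. Proofs for Section 3

### A.1 Proof of Theorem 3.2

**The utilities.** Let $w:=k+1\le H$. Let $F_0$ rise linearly from $0$ to $1$ on $[0,w/2]$, let $F_1$ do so on $[H-w/2,H]$, and let both be constant outside their ramps. Define
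$$U_\theta:=\theta F_0+(H-\theta)F_1,\qquad\theta\in\Theta:=(0,H)\cap(H-Lw/2,\;Lw/2).$$
These functions are normalized, non-decreasing and $L$-Lipschitz. Moreover, $\|U_\theta-U_{\theta'}\|_\infty=|\theta-\theta'|$ and $|\Theta|=\min\{H,Lw-H\}$.

**Late decisions.** Fix an environment. Once the action at stage $k+1$ is chosen, the final return lies in an interval of length $H-w$. This interval is contained in $[0,H-w/2]$, where $U_\theta=\theta F_0$, or in $[w/2,H]$, where $U_\theta=\theta+(H-\theta)F_1$. Hence $Q_{k+1}(s,y,a)$ has the form
$$\alpha\theta\qquad\text{or}\qquad\theta+\beta(H-\theta),$$
with $\alpha,\beta\in[0,1]$ independent of $\theta$. Functions of these forms are totally ordered on $(0,H)$. Thus $V_{k+1}(s,y)$ is affine in $\theta$.

**Early decisions.** Every $V_h(s,y)$ is convex and piecewise linear in $\theta$. Let $m_h$ be the largest number of pieces at stage $h$. An average over next states has at most $S(m_{h+1}-1)+1$ pieces. A convex piecewise linear function is the maximum of its pieces, so
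$$m_h\le A\big(S(m_{h+1}-1)+1\big).$$
Since $m_{k+1}=1$, we get $m_1\le D_k$. Therefore all the functions $\theta\mapsto J_i^*(U_\theta)$ are affine on some open interval $\Theta'\subseteq\Theta$ of length at least $|\Theta|/(N(D_k-1)+1)$.

For any policy $\pi$, the difference $J_i^*(U_\theta)-J_i^\pi(U_\theta)$ is affine and non-negative on $\Theta'$, so it vanishes everywhere or nowhere. The sets of optimal policies are thus constant on $\Theta'$.

**Strict monotonicity.** Fix $\theta,\theta'\in\Theta'$. For $\gamma\in(0,1)$, the function $(1-\gamma)U_\theta+\gamma\,\mathrm{id}$ is in $\mathfrak U_L$. There are finitely many policies. Hence, for small $\gamma$, its optimal policies are exactly the $U_\theta$-optimal ones with the largest expected return. The same holds for $\theta'$. The two perturbed utilities have the same optimal policies and are at distance $(1-\gamma)|\theta-\theta'|$, which can be made arbitrarily close to $|\Theta'|$. ∎

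### A.2 Proof of Corollary 3.3

The first claim is Theorem 3.2 with $k=0$. For this $k$, the proof shows that in *every* environment the set of $U_\theta$-optimal policies with the largest expected return is independent of $\theta\in\Theta$. Run the sequential rule with these sets as answers, obtaining $N$ environments. Given $\theta,\theta'\in\Theta$, for small $\gamma$ these are the true answers of both perturbed utilities in all $N$ environments. The rule therefore has the same transcript on both. ∎

### A.3 Proof of Proposition 3.4

For an open interval $I\subseteq(0,H)$, let $T_I(x):=\frac12\operatorname{dist}(x,\mathbb R\setminus I)$. This is a tent of height $|I|/4$ with slopes $\pm\frac12$.

**Unvisited returns.** Let $U^E=\mathrm{id}$, and suppose that no return of the expert lies in $I$. Subtracting $T_I$ preserves the expert's values and does not increase any other value. Hence $\mathrm{id}-T_I\in\mathcal U_0$, and the ambiguity is at least $|I|/4$.

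With one environment, the returns lie in $[r,r+H-1]$, where $r$ is the expert's first reward. One of $(0,\frac12)$ and $(H-\frac12,H)$ is then unvisited, which proves item 1. In general there are at most $NS^{H-1}$ returns, so $\rho_0\ge H/(8NS^{H-1})$.

**Counting behaviors.** Split $[0,H]$ into $M$ equal intervals $I_j$. The $2^M$ utilities $\mathrm{id}+\sum_j\pm T_{I_j}$ are at mutual distance $H/(2M)$. Each has an optimal policy that plays a fixed reward-maximizing action in every state at stage $H$. The law of such a policy is determined by its actions after the state sequences $(s_2,\dots,s_h)$ with $h\le H-1$, and there are at most $2S^{H-2}$ such sequences. So at most $A^{2NS^{H-2}}$ tuples of laws occur.

For $M=\lfloor2NS^{H-2}\log_2A\rfloor+1$, two of the utilities share a tuple of optimal policies. This gives $\rho_0\ge H/(6NS^{H-2}\log_2A)$ and completes item 2. For item 4, there are at most $A^{NSH}$ tuples of Markovian policies, and we take $M=\lfloor NSH\log_2A\rfloor+1$.

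**Suboptimality.** Let $\Delta>0$, $T(x):=2\min\{x,H-x\}/H$ and $m:=\lceil\sqrt{HN/(2\Delta)}\rceil$. For $j=0,\dots,m$, let
$$U_j:=\mathrm{id}+\Big(\frac{jH}{2m}-\frac H4\Big)T\in\mathfrak U_L.$$
Let $\pi_j$ be a tuple of optimal policies for $U_j$. Write $\bar J$ for values summed over the environments, and let $\beta_j:=\bar J^{\pi_j}(T)\in[0,N]$. Some $j$ has $\beta_{j+1}-\beta_j\le N/m$. For this $j$,
$$\bar J^{\pi_{j+1}}(U_{j+1})-\bar J^{\pi_j}(U_{j+1})\overset{(a)}{\le}\frac H{2m}(\beta_{j+1}-\beta_j)\le\frac{HN}{2m^2}\le\Delta,$$
where (a) uses the optimality of $\pi_j$ for $U_j$. Hence $U_j,U_{j+1}\in\mathcal U_\Delta$ when $\pi_j$ is demonstrated. Their distance is $H/(2m)$, and either $m=1$ or $m\le\sqrt{2HN/\Delta}$. This proves item 3. ∎

## B. Additional Results and Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $B:=SA$, $\eta_j:=B^{-j}$, and $u_j:=\operatorname{dist}(t,2\eta_j\mathbb Z)/\eta_j\in[0,1]$. The interpolation error of a quadratic gives
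$$t^2=P_{\eta_j}(t)+\eta_j^2(u_j^2-u_j).\tag{1}$$
For $e\in\{0,1\}$, let $G_j^e:=t^2-\operatorname{dist}(t,\eta_j(e+2\mathbb Z))^2$. By Eq. (1),
$$G_j^0=P_{\eta_j}-\eta_j^2u_j,\qquad G_j^1=P_{\eta_j}-\eta_j^2(1-u_j).$$
Set $c_0=1$, $Z_0=2$, $c_{j+1}=c_j+3\eta_j^2$ and $Z_{j+1}=Z_j+4\eta_j^2$. Since $B\ge2$, we have $Z_j\le8$.

We build the layers backwards in time, with layer $0$ empty. The invariant is that *there are distributions $\chi_j^0,\chi_j^1$ on layer $j$ and the outcomes whose expected optimal values are $(G_j^e+c_j)/Z_j$.* For $j=0$, we have $G_0^0=0$ and $G_0^1=2t-1$. We take $\chi_0^0$ uniform on $\{o_-,o_+\}$ and $\chi_0^1$ concentrated on $o_0$.

**Actions.** Let $\alpha\in[-3,0]$, $\beta\in[-1,1]$ and $q:=(1+\beta)/2$. Consider the following action in layer $j+1$:

- with probability $Z_j/Z_{j+1}$, follow $(1-q)\chi_j^0+q\chi_j^1$;
- otherwise, go to $o_+$ with probability $(\alpha+q+3)/4$, and to $o_-$ with the remaining probability.

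Its value is
$$\frac{(1-q)G_j^0+qG_j^1+c_j+\eta_j^2(\alpha+q+3)}{Z_{j+1}}=\frac{P_{\eta_j}+\eta_j^2(\alpha+\beta u_j)+c_{j+1}}{Z_{j+1}}.$$

**States.** Call $\varphi:[0,1]\to\mathbb R$ *admissible* if it is convex and piecewise linear, has slopes in $[-1,1]$, and satisfies $\varphi(0)\in[-1,0]$. Its pieces then have intercepts in $[-3,0]$. So, if $\varphi$ has at most $A$ kinks, one state with $A+1$ actions has value
$$\big(P_{\eta_j}+\eta_j^2\varphi(u_j)+c_{j+1}\big)/Z_{j+1}.\tag{2}$$

Suppose instead that $\varphi$ has between $1$ and $mA$ kinks, say $\varphi(u)=\varphi(0)+\beta u+\sum_iw_i(u-x_i)_+$ with $w_i>0$. Split the kinks into at most $m$ non-empty groups $\Gamma$ of size at most $A$. Let $q_\Gamma:=\sum_{i\in\Gamma}w_i/\sum_iw_i$ and
$$\varphi_\Gamma(u):=\varphi(0)+\beta u+q_\Gamma^{-1}\sum_{i\in\Gamma}w_i(u-x_i)_+.$$
Each $\varphi_\Gamma$ has the same first and last slope as $\varphi$, so it is admissible, and $\varphi=\sum_\Gamma q_\Gamma\varphi_\Gamma$. Thus a distribution on at most $m$ states has value (2). It is uniform if $\varphi$ has exactly $mA$ kinks of equal size.

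**Inductive step.** Define
$$\psi^e(u):=u^2-u-\operatorname{dist}\big(u,(e+2\mathbb Z)/B\big)^2=\max_{x\in[0,1]\cap(e+2\mathbb Z)/B}\{(2x-1)u-x^2\}.$$
The equality holds on $[0,1]$ because $B$ is even, so a nearest point can be taken in $[0,1]$. Each $\psi^e$ is admissible and has at most $(S/2)A$ kinks.

The set $\eta_{j+1}(e+2\mathbb Z)$ is invariant under reflection and under translation by $2\eta_j$. Together with Eq. (1), this gives $P_{\eta_j}+\eta_j^2\psi^e(u_j)=G_{j+1}^e$. Using at most $S/2$ states for each $e$ establishes the invariant at $j+1$.

**Entrances.** In layer $n$, let $\varphi$ interpolate $u^2-u$ on the multiples of $1/(RA+1)$. It is admissible and has $RA$ kinks of equal size, so it is realized by the uniform distribution on $R$ states. The function $P_{\eta_{n-1}}+\eta_{n-1}^2\varphi(u_{n-1})$ is affine between consecutive multiples of $\eta=\eta_{n-1}/(RA+1)$. By Eq. (1) it equals $t^2$ at these points, so it is $P_\eta$. ∎

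### B.2 Lemmas on Probes

From now on, $U,U'\in\mathfrak U_L$ and $f:=U'-U$. The function $f$ is $L$-Lipschitz and vanishes at $0$ and $H$.

For a probe $z$ with window $W$, write $t=t_z(U)$, $t'=t_z(U')$ and $\lambda_W:=U'(W)/U(W)$. The point $z_0$ cuts $W$ into two *pieces*. Directly from the definitions, for either piece $I$,
$$|U'(I)-\lambda_WU(I)|=U'(W)\,|t'-t|,\tag{3}$$
$$f(z_0)=(1-t)f(z_-)+tf(z_+)+U'(W)(t'-t).\tag{4}$$

Let $\Psi_{z,\eta}(U):=U(W)P_\eta(t_z(U))$. Suppose that the outcomes of the quiz in Lemma 4.1 yield the returns $z_-,z_0,z_+$. Its average entrance value is then $\Psi_{z,\eta}(U)/Z$ plus a linear functional of $U$. This holds for every strictly increasing $U$, normalized or not.

In all our designs, $\Phi(U):=\sum_iJ_i^*(U)$ will be a linear functional plus a non-negative combination of such terms. We say that a design *carries* $z$ with *weight* $w>0$ and *mesh* $\eta$ if some $\Psi_{z,\eta'}$ with $\eta'\le\eta$ has coefficient at least $w/8$.

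**Lemma B.1.** *Suppose that a design carries $z$ with weight $w$ and mesh $\eta$. Let $U,U'\in\mathcal U_\Delta$ satisfy $U(W),U'(W)\le\bar m$. Then*
$$\sqrt{U(W)U'(W)}\;|t-t'|\le6\sqrt{\bar m\Delta/w}+\bar m\eta.$$
*If $\Delta=0$, then also $|t-t'|\le\eta$.*

*Proof.* Playing the demonstrated policies under $U+U'$ gives $\Phi(U)+\Phi(U')-\Phi(U+U')\le2\Delta$. Let $m=U(W)$, $m'=U'(W)$ and $\bar t=(mt+m't')/(m+m')$. The term $\Psi_{z,\eta'}$ contributes to the left side its coefficient times
$$d:=mP_{\eta'}(t)+m'P_{\eta'}(t')-(m+m')P_{\eta'}(\bar t).$$
All such contributions are non-negative by convexity, so $d\le16\Delta/w$. Since $x^2\le P_{\eta'}(x)\le x^2+\eta^2/4$,
$$d\ge\frac{mm'}{m+m'}(t-t')^2-(m+m')\frac{\eta^2}4.$$
Hence $mm'(t-t')^2\le32\bar m\Delta/w+\bar m^2\eta^2$, which gives the first claim. If $\Delta=0$, then $d=0$. So $P_{\eta'}$ is affine between $t$ and $t'$, and $|t-t'|\le\eta'$. ∎

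Next, let $k\ge1$ with $Lk<H$, so that $k<H/2$. Set
$$\nu:=\lceil2\kappa\rceil\le3\kappa,\qquad x_i:=ik/\nu,\qquad W_i:=[x_i,\,x_i+H-k]\quad(0\le i\le\nu).$$
For a finite set $X\subset(0,H)$, the *long probes* are the following $2\nu+|X|$ probes:

- for each $i<\nu$, the probe on $W_i$ and the probe on $W_{i+1}$ that have $W_i\cap W_{i+1}$ as a piece;
- for each $x\in X$, the probe that cuts $W_0$ at $x$ if $x\le H/2$, and the one that cuts $W_\nu$ at $x$ otherwise.

By the Lipschitz condition, every $U\in\mathfrak U_L$ satisfies
$$U(W_i)\ge H-Lk=\frac H\kappa,\qquad U(W_i\cap W_{i+1})\ge H-Lk-\frac{Lk}\nu\ge\frac H{2\kappa}.\tag{5}$$

**Lemma B.2.** *If $|t-t'|\le\tau$ for all long probes, then $|f|\le16\kappa^2H\tau$ on $X$.*

*Proof.* Write $\lambda_i=\lambda_{W_i}$. By Eq. (3), every piece $I$ of $W_i$ satisfies $|U'(I)-\lambda_iU(I)|\le H\tau$. Applying this twice to $W_i\cap W_{i+1}$ and using Eq. (5), we get $|\lambda_{i+1}-\lambda_i|\le4\kappa\tau$.

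The pieces $[x_i,x_{i+1}]$, $i<\nu$, and the window $W_\nu$ tile $[0,H]$. Summing over them and dividing by $H$ shows that a convex combination of the $\lambda_i$ is within $\nu\tau$ of $1$. Thus, for all $i$,
$$|\lambda_i-1|\le(4\kappa+1)\nu\tau\le15\kappa^2\tau.$$
Finally, for $x\in X$, one of $[0,x]$ and $[x,H]$ is a piece $I$. Hence $|f(x)|=|U'(I)-U(I)|\le H\tau+15\kappa^2H\tau$. ∎

**Shifting.** Suppose that the rewards at each stage $h$ lie in $[0,b_h]$, with $b_h\le1$. By adding a constant of at most $1-b_h$ at each stage, we can increase all returns by any $y\in[0,H-\sum_hb_h]$. Below, all rewards that are not specified are zero before shifting. In particular, an outcome state that is reached early waits until its payout stages.

### B.3 Proof of Theorem 4.2

Let $U,U'\in\mathcal U_\Delta$ for the design constructed below, under arbitrary policies.

**Long probes.** Take $X=\{1,\dots,H-1\}$. For each long probe, place a quiz of depth $k$ with $R$ entrances in stages $1,\dots,k$. Each entrance is the initial state of its own environment. In each of the last $H-k$ stages, the outcomes pay $0$, $(z_0-z_-)/(H-k)$ and $1$. Finally, shift by $z_-\le k$.

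This uses at most $(6\kappa+H)R$ environments, and it carries each long probe with weight $R$ and mesh $1/(RD_k)$. Lemma B.1 with $\bar m=H$, Eq. (5) and Lemma B.2 give
$$|f|\le16\kappa^3\Big(6\sqrt{H\Delta/R}+\frac H{RD_k}\Big)\quad\text{on }\{0,1,\dots,H\}.\tag{6}$$

**Short probes.** For $0\le j\le\lfloor\Lambda\rfloor-1$, split $[0,H]$ into cells of length $\ell=2^{-j}$. The *midpoint probe* of a cell has that cell as its window and cuts it in half. We claim that $HR$ environments carry all midpoint probes of level $j$ with
$$\text{weight }\frac{R\ell}2\qquad\text{and mesh }\frac4{R\ell S^{H-2}}.\tag{7}$$

*Case $R\ell\ge1$.* Give each cell a quiz of depth $H-1$ with $R\ell$ entrances, one environment per entrance. The outcomes pay $0,\ell/2,\ell$ at stage $H$, and we shift to the cell. The weight is $R\ell$ and the mesh is $1/(R\ell S^{H-2})$.

*Case $R\ell<1$.* Let $M:=1/(R\ell)$, an integer in $[2,S^{H-2}]$. Group the cells into $HR$ runs of $M$ consecutive cells. Choose $g\in\{1,\dots,H-2\}$ with $S^{g-1}<M\le S^g$, and set
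$$M_0:=\lceil M/S^{g-1}\rceil\le S,\qquad M':=M_0S^{g-1}\in[M,2M],\qquad R':=\lfloor S/M_0\rfloor\ge\frac S{2M_0}.$$
Each run gets one environment, in which actions have no effect before stage $g+1$:

- At each stage $h=2,\dots,g$, the state is an independent uniform digit $d\in\{0,\dots,S-1\}$, which pays $dS^{h-2}\ell$.
- At stage $g+1$, the state is an independent uniform pair $(d,i)\in\{0,\dots,M_0-1\}\times\{1,\dots,R'\}$. It pays $dS^{g-1}\ell$ and acts as entrance $i$ of a quiz of depth $H-1-g$ with $R'$ entrances.
- At stage $H$, the outcomes pay $0,\ell/2,\ell$.

The digits pay a total that is uniform on $\{0,\ell,\dots,(M'-1)\ell\}$ and independent of $i$. Since policies may depend on the history, the optimal value is the average of the quiz values over $M'$ consecutive cells.

The largest rewards of the stages sum to $M'\ell\le2/R\le1$. We can therefore shift to any $M'$ consecutive cells, and we choose them to contain the run. The weight is $1/M'\ge R\ell/2$, and the inverse mesh is at least
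$$R'S^{H-2-g}\ge\frac{S^{H-2}}{2M'}\ge\frac{R\ell S^{H-2}}4.$$
This proves Eq. (7). The whole design has at most $(6\kappa+H)R+H\Lambda R\le(6\kappa+2H\Lambda)R$ environments, with at most $S+3$ states per stage.

**Accumulating the errors.** Apply Eq. (4), both as stated and with $U,U'$ exchanged. Every midpoint probe then satisfies
$$|f(z_0)|-\max\{|f(z_-)|,|f(z_+)|\}\le\min\{U(W),U'(W)\}\,|t-t'|\overset{(a)}{\le}9\sqrt{\frac{L\Delta}R}+\frac{4L}{RS^{H-2}},$$
where (a) uses Eq. (7) and Lemma B.1 with $\bar m=L\ell$.

Starting from Eq. (6), we apply this bound over at most $\Lambda$ levels. We reach a grid of spacing $2^{-\lfloor\Lambda\rfloor}\le1/(RS^{H-2})$, and passing to all of $[0,H]$ costs at most $L/(RS^{H-2})$. Summing and using $L\le H$ gives the result. ∎

### B.4 Proof of Corollary 4.3

We have $L(k+1)-H\ge L\sigma$ and $\kappa\le H/\sigma$. The lower bound follows from Theorem 3.2, items 2 and 3 of Proposition 3.4, and $\rho_\Delta\ge\rho_0$.

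For the upper bound, apply Theorem 4.2 to the even number in $\{S,S+1\}$. Take for $R$ the largest power of two not exceeding
$$N\big/\big(6\kappa+2H\log_2(2N(S+1)^{H-2})\big).$$
For a suitable polynomial $K$, the condition $N\ge K$ ensures $R\ge2$. ∎

### B.5 Proof of Theorem 4.4

**Merging.** A *branch* is an environment in which the first action has no effect and the first reward is $0$ or $1$. Branches with the same first reward can be merged by letting the first transition select one uniformly. Thus any finite family of branches becomes at most two environments, which carry the same probes with positive weights. For $U,U'\in\mathcal U_0$, Lemma B.1 then bounds $|t-t'|$ by the mesh.

If $b_1=0$ and $\sum_hb_h\le H-2$, every shift $y\in[0,H-\sum_hb_h]$ can be realized by a branch. We use first reward $0$ if $y\le H-1-\sum_hb_h$. Otherwise $y>1$, and we use first reward $1$.

All quizzes below have $S$ entrances, one of which is drawn uniformly. Depth $n$ therefore gives mesh $(SA)^{-n}$.

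**Long probes.** Take $X=\{H/4,H/2,3H/4\}$. Proceed as in Appendix B.3, but place a quiz of depth $k-1$ in stages $2,\dots,k$. Here $\sum_hb_h=H-k\le H-2$. This uses at most $9\kappa$ branches, and Lemma B.2 gives
$$|f|\le16\kappa^2H(SA)^{-(k-1)}\quad\text{on }X.\tag{8}$$

**Sliding probes.** Let $\ell_0:=H/4$ and $\ell_j:=S^{-jg}/4$ for $1\le j\le J$, where $J$ is the largest integer with $(J+1)g\le H-3$. Then $2\le J\le H/g$ and $Jg\ge H-2-2g$.

Fix a level $j\ge1$, and write $\ell=\ell_{j-1}$ and $\delta=\ell_j$. The ratio $\ell/\delta$ is an integer. For each window $[y,y+\ell]\subseteq[0,H]$ with $y\in\delta\mathbb Z$, we want the two probes that cut it at $y+\delta$ and at $y+\ell-\delta$. After its first stage, a branch for either type of probe consists of:

- $jg$ stages of independent uniform digits $d\in\{0,\dots,S-1\}$, paying $dS^i\delta$ for $i=0,\dots,jg-1$;
- $g$ stages of independent fair coins, paying $0$ or $1/4$;
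- a quiz of depth $n_j:=H-1-(j+1)g-\lceil\ell\rceil$;
- $\lceil\ell\rceil$ stages in which the outcomes pay, in equal installments, the totals $(0,\delta,\ell)$ or $(0,\ell-\delta,\ell)$.

Since $g\le H/20$, $H\ge20$ and $k<H/2$, we have $n_1\ge3H/4-2-2g\ge k+g$. For $j\ge2$, we have $n_j=H-2-(j+1)g\ge1$.

The digits and coins produce each point of $\delta\mathbb Z\cap[0,(g+1)/4)$ with positive probability. Also $\sum_hb_h=(g+1)/4-\delta+\ell\le H-2$. Hence at most $5H/g$ shifted copies cover all the windows. In total there are at most $9\kappa+10H^2/g^2$ branches, each with at most $S+3$ states per stage.

**From one grid to the next.** Let $\varepsilon:=L\ell(SA)^{-n_j}$. Consider a cell $[y_0,y_0+\ell]\subseteq[0,H/2]$ of the grid $\ell\mathbb Z$. Cells in $[H/2,H]$ are symmetric. For $0\le i\le\ell/\delta$, let $y_i:=y_0+i\delta$, and let $\lambda_i$ be $\lambda_W$ for the window $W=[y_i,y_i+\ell]$.

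The interval $I_i:=[y_i,y_{i+1}]$ is a piece of window $i$. The overlap $O_i:=[y_{i+1},y_i+\ell]$ is a piece of windows $i$ and $i+1$. By Eq. (3),
$$|U'(I_i)-\lambda_iU(I_i)|\le\varepsilon,\qquad|\lambda_{i+1}-\lambda_i|\,U(O_i)\le2\varepsilon.$$
For $m\le\ell/\delta$, summation by parts gives
$$U'([y_0,y_m])-\lambda_0U([y_0,y_m])=\sum_{i<m}\big(U'(I_i)-\lambda_iU(I_i)\big)+\sum_{i<m-1}(\lambda_{i+1}-\lambda_i)\,U([y_{i+1},y_m]).$$
Since $[y_{i+1},y_m]\subseteq O_i$, the right side is at most $3\varepsilon\ell/\delta$ in absolute value. Applying Eqs. (3) and (4) to the triple $(y_0,y_m,y_0+\ell)$, we obtain
$$|f(y_m)|\le\max\{|f(y_0)|,|f(y_0+\ell)|\}+3L\frac{\ell^2}\delta(SA)^{-n_j}.$$

The last term is at most $LH^2(SA)^{-k}$ for $j=1$, and at most $LS^{-(H-2-3g)}$ for $j\ge2$. Passing from the finest grid to $[0,H]$ costs at most $L\ell_J\le LS^{-(H-2-3g)}$. Adding these errors to Eq. (8),
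$$\|f\|_\infty\le16\kappa^2H(SA)^{-(k-1)}+LH^2(SA)^{-k}+LH\,S^{-(H-2-3g)}.$$
The result follows from $L\le H$. ∎

### B.6 Proof of Corollary 4.5

For the first claim, apply Theorem 4.4 with $S=2$, $A=1$, $k=\lfloor H/(2L)\rfloor$ and $g=\lfloor H/20\rfloor$. Then $\kappa\le2$ and $H/g\le40$, and both exponential terms are at most $4\cdot2^{-H/(2L)}$.

For the second claim, the inequality "$\le$" follows from Theorem 3.2 with $k=\lceil H/L\rceil$ and from item 2 of Proposition 3.4. For "$\ge$", fix $\varepsilon\in(0,1)$, and take $k=\lfloor(1-\varepsilon)H/L\rfloor$ and $g=\lfloor\varepsilon H/20\rfloor$. For large $H$, we have $\kappa\le1/\varepsilon$ and $H/g\le40/\varepsilon$. Hence, for large $S$, Theorem 4.4 fits within $S$ states and $A$ actions when applied with $A'=A-1\ge A/2$ and some even $S'\ge c_\varepsilon S$, where $c_\varepsilon>0$ depends only on $\varepsilon$. It gives
$$\log\frac1{\rho_0(2,S,A)}\ge(1-\varepsilon-o(1))\min\Big\{H\log S,\frac HL\log(SA)\Big\}.$$
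Letting $\varepsilon\to0$ concludes the proof. ∎

### B.7 Proof of Proposition 4.6

The upper bound holds because $|J^\pi(U)-J^\pi(U')|\le\|f\|_\infty$ for every $\pi$.

For the lower bound, assume $f\ne0$. Apply Lemma B.2 with $k=1$, so that $\kappa\le2$, and with $X$ consisting of a maximizer of $|f|$. Some long probe has $|t-t'|\ge\|f\|_\infty/(64H)$, and Eq. (5) gives $U(W)\ge H/2$.

At stage $1$, pay $z_-\le1$ and offer two actions. The first leads to $o_0$. The second leads to $o_+$ with probability $(t+t')/2$, and to $o_-$ otherwise. In the remaining $H-1$ stages, pay the outcomes as in Appendix B.3. The two utilities strictly prefer different actions, and the loss under $U$ is $U(W)|t-t'|/2\ge\|f\|_\infty/256$. ∎
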